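# A Sharp Exponent for the Convergence Radius of Second-Order Attitude Consensus on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the region of convergence of the position consensus algorithm of Krishna, Khorrami and Tzes can be enlarged. On a tree with $n$ agents, their Lyapunov argument guarantees consensus when every agent starts within distance $cn^{-1/2}$ of a common rest state. The exponent is shown to be optimal for every fixed choice of common gains, however large the damping, whenever the closed loop has an invariant axis of rotation. This covers their attitude controller on $\mathrm{SO}(3)$ and identical Kuramoto oscillators with inertia. For every $\eta>0$ and all large $n$, a tree of bounded degree is constructed on which agents released from rest within $n^{-1/2+\eta}$ of a common configuration never reach consensus. On $\mathrm{SO}(3)$, the same failure occurs for an open set of initial states on a graph with a single cycle.

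## I. Introduction

A distributed controller is tuned once and then deployed on networks of any size. Its region of convergence should therefore be measured per agent: how large an initial error can every agent have at the same time?

Krishna, Khorrami and Tzes [1] extend the second-order Laplacian flow to mechanical systems on Lie groups. Their Theorem 1 gives consensus on a tree when the total energy is below a constant, which allows errors of order $n^{-1/2}$ per agent. This estimate looks wasteful, because it guards against the energy of the whole network reaching one edge with no loss to damping. By comparison, identical first-order Kuramoto oscillators synchronize from any open half circle on every connected graph [2].

For bi-invariant designs, almost global convergence on trees is established in [3], while long cycles are known to cause multistability on multiply connected manifolds [4]. Neither result says how close to consensus, agent by agent, the failing initial states can lie. For swing equations, inner estimates of the region of attraction are given in [5], and numerical studies identify tree-like parts of a network as vulnerable [6], [7]. In linear networks, growth of disturbances with size is studied as string instability [8], and loss of stability with size occurs for higher-order or directed consensus [9]. Here the graph is undirected and consensus is asymptotically stable for every $n$, so any failure is nonlinear.

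To our knowledge, the worst-case radius of convergence on trees has not been determined, even on the circle. The contributions of this paper are:

1. For fixed common gains and any design with an invariant axis, this radius is shown to be $n^{-1/2+o(1)}$. The counterexamples start from rest and have degree bounded independently of $n$.
2. If a full turn about the axis is not contractible, equally small errors are shown to cause failure on an open set of initial states, on a graph with one cycle.
3. Both results are applied to the attitude controller of [1].

Section II states the results, and Section III specializes them to rigid bodies. Section IV describes the construction. The proofs are in the Appendices.

### A. Notations

We write $j\sim i$ for neighbors and $[s]=\operatorname{dist}(s,2\pi\mathbb Z)$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For functions of time, $\|\cdot\|_2$ is the $L^2$ norm and $\|\cdot\|$ is the $H^1(\mathbb R)$ norm. A signal and its two-sided Laplace transform share a symbol. Functions of the Laplace variable $\lambda$ act on signals as Fourier multipliers, with $\lambda=i\omega$. The spectrum of a signal is the set of frequencies outside which its Fourier transform vanishes.

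## II. Radius of Convergence on Lie Groups

Let $G$ be a connected Lie group with identity $e$, Lie algebra $\mathfrak g$ and a left-invariant Riemannian distance. Let $\Psi:G\to\mathbb R_{\ge0}$ be smooth and proper, with $\Psi(g)=\Psi(g^{-1})$. Assume that $\Psi$ vanishes only at $e$ and has positive-definite Hessian there. Denote its left-trivialized differential by $\nabla\Psi(g)\in\mathfrak g^*$. On an undirected graph, the closed loop of [1, Theorem 1] with common gains $\alpha,K_p>0$ is

$$
\dot\gamma_i=\mathrm T_e\mathscr L_{\gamma_i}(v_i),\qquad
\alpha\,\mathbb I\dot v_i=-Rv_i-K_p\sum_{j\sim i}\nabla\Psi(\gamma_j^{-1}\gamma_i).\tag{1}
$$

The inertia $\mathbb I$ and the damping $R$ are symmetric positive-definite maps $\mathfrak g\to\mathfrak g^*$. All these data are fixed.

### Consensus objective

A solution *reaches consensus* if $\gamma_j^{-1}\gamma_i\to e$ and $v_i\to0$ for all $i,j$. Let $\mathcal B(r)$ be the set of states with $\operatorname{dist}(\gamma_i,e)\le r$ and $|v_i|\le r$ for every $i$. Define

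$$
r_n=\sup\{r:\ \text{on every tree with $n$ vertices, all solutions starting in $\mathcal B(r)$ reach consensus}\}.
$$

**Assumption A (invariant axis).** There is $\xi\in\mathfrak g$ such that $\exp(\theta\xi)=e$ exactly when $\theta\in2\pi\mathbb Z$, and such that $R\xi$ and all $\nabla\Psi(\exp\theta\xi)$ are multiples of $\mathbb I\xi$.

Under Assumption A, the motions $\gamma_i=\exp(\theta_i\xi)$ form an invariant subsystem of (1). After rescaling time, it reads

$$
\ddot\theta_i+\kappa\dot\theta_i=\sum_{j\sim i}f(\theta_j-\theta_i),\qquad f=\psi',\quad\kappa>0.\tag{2}
$$

Here $\psi(\theta)$ is the multiple of $\Psi(\exp\theta\xi)$ with $\psi''(0)=1$. Thus $f$ is smooth, odd and $2\pi$-periodic, $f'(0)=1$, and $\psi(s)$ lies between two positive multiples of $[s]^2$.

**Theorem 1:** *Let Assumption A hold. For every $\eta>0$ there are $\Delta$ and $n_0$ with the following property. For each $n\ge n_0$ there are a tree with $n$ vertices and maximum degree at most $\Delta$, and a state in $\mathcal B(n^{-1/2+\eta})$ with all velocities zero, from which (1) does not reach consensus. Consequently, for some $c>0$,*

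$$
c\,n^{-1/2}\le r_n\le n^{-1/2+o(1)}.
$$

*Proof:* See Appendix D. The left inequality is the estimate of [1]. ∎

The failing states on a tree may form a null set, as in [3]. The next theorem shows that one cycle makes the failure robust.

**Theorem 2:** *Let Assumption A hold, and suppose that the loop $\exp(\theta\xi)$, $0\le\theta\le2\pi$, is not contractible in $G$. For every $\eta>0$ there are $\Delta$ and $n_0$ with the following property. For each $n\ge n_0$ there is a connected graph with $n$ vertices, exactly one cycle and maximum degree at most $\Delta$, on which (1) fails to reach consensus from a nonempty open subset of $\mathcal B(n^{-1/2+\eta})$.*

*Proof:* See Appendix E. ∎

**Remark.** In any such example for (2), the degree must grow with the damping. This follows from the known monotonicity of overdamped networks (cf. [10]). Suppose $\kappa^2\ge4\Delta\max|f'|$, take $r$ with $f>0$ on $(0,2r]$, and put $p_i=\theta_i+2\dot\theta_i/\kappa$. Then

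$$
\dot\theta_i=\tfrac\kappa2(p_i-\theta_i),\qquad \dot p_i=-\tfrac\kappa2(p_i-\theta_i)+\tfrac2\kappa\sum_{j\sim i}f(\theta_j-\theta_i).
$$

The box $|\theta|_\infty,|p|_\infty\le r$ is therefore invariant, and its only equilibria are consensus states.

## III. Attitude Consensus of Multiple Bodies

The rigid bodies of [1] have $G=\mathrm{SO}(3)$, diagonal inertia $J$, damping $K_D\mathbf I_3$, and

$$
\Psi(g)=\tfrac12\operatorname{tr}\big(\operatorname{diag}(p_1,p_2,p_3)(\mathbf I_3-g)\big),\qquad p_1,p_2,p_3>0.
$$

For $\xi=\hat e_3$ one finds $\nabla\Psi(\exp\theta\xi)=\frac{p_1+p_2}{2}\sin\theta\,e_3$. Hence Assumption A holds, with

$$
f=\sin,\qquad \kappa=K_D\big(\alpha J_{zz}K_p(p_1+p_2)/2\big)^{-1/2}.
$$

A full turn is not contractible in $\mathrm{SO}(3)$. So Theorems 1 and 2 apply for all $\alpha,K_p,K_D>0$. They also apply to identical Kuramoto oscillators with inertia, where $G=\mathrm{SO}(2)$.

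Theorem 1 further covers every compact semisimple group with conjugation-invariant $\Psi$ and with $\mathbb I,R$ multiples of one bi-invariant metric. Take $\xi$ along a fundamental coweight. The gradient of $\Psi$ at $\exp\theta\xi$ is fixed by the centralizer of $\xi$, and therefore lies in $\mathbb R\xi$.

## IV. Construction of the Network

The aim is to make one leaf complete a full turn relative to its neighbor. A wave of frequency near $\sqrt d$ that travels toward the root of a $d$-ary tree gains a factor of order $\sqrt d$ per level. The loss to damping per level is bounded independently of $d$, which suggests the exponent $1/2$.

The difficulty is that this resonance is narrow, so the nonlinearity detunes it at small amplitude. We therefore use resonant branches only at very small amplitude. They feed a long nonresonant trunk, in which the motion becomes large while all differences between neighbors stay small.

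Put $P=\partial_t^2+\kappa\partial_t$, with symbol $P=\lambda^2+\kappa\lambda$. For a curve $y=(y_i)$, define its residual, strain and energy by

$$
\operatorname{Res}_i[y]=Py_i-\sum_{j\sim i}f(y_j-y_i),\qquad A[y]=\sup_i\sum_{j\sim i}[y_j-y_i]^2,
$$

$$
E[y]=\tfrac12|\dot y|^2+\sum_{\text{edges }ij}\psi(y_i-y_j).
$$

The first lemma is a relative energy estimate whose constants do not depend on the graph.

**Lemma 1:** *There is $C=C(\kappa,f)$ such that, on every finite graph, every solution $\theta$ of (2) and every $C^2$ curve $y$ satisfy, for $t\ge t_0$,*

$$
E[\theta-y](t)\le\Big(E[\theta-y](t_0)+C\int_{t_0}^t|\operatorname{Res}[y]|^2\Big)\exp\Big(C\int_{t_0}^tA[y]\Big).
$$

Only high frequencies are amplified efficiently. Modulo $2\pi$, they can imitate a slow rotation. The device is pulse-width modulation, a form of dither [11].

**Lemma 2:** *Let $\varphi:\mathbb R\to[0,2\pi]$ be continuous, equal to $0$ for $t\le0$ and to $2\pi$ for $t\ge t_1$. For all $\Omega,\varepsilon>0$ there is a real $u\in L^2$, with bounded spectrum contained in $\{|\omega|\ge\Omega\}$, such that $\|[u-\varphi]\|_2^2<\varepsilon$.*

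From now on, $d_0$ is any integer above a threshold that depends only on $\kappa$. For $d\ge d_0$, radial waves on a $d$-ary tree are governed by the roots of

$$
dz^2-(d+1+P)z+1=0,
$$

as in the harmonic analysis of trees [12]. The roots have equal modulus only if $-P\in[(\sqrt d-1)^2,(\sqrt d+1)^2]$. For $\sqrt{d_0}>1+\kappa/2$, this forces $\operatorname{Re}\lambda=-\kappa/2$. On $\operatorname{Re}\lambda>-\kappa/2$ the roots are therefore holomorphic functions $a_d,b_d$, continuous up to the boundary, with

$$
a_db_d=1/d,\qquad |b_d|<d^{-1/2}<|a_d|,\qquad \sup_\omega\sqrt d\,|b_d(i\omega)|<1.\tag{3}
$$

The last bound uses $b_d(i\omega)\to0$ as $|\omega|\to\infty$. Since $d+1+P=db_d+1/b_d$, the number $-\operatorname{Im}b_d$ has the sign of $\operatorname{Im}P$.

Let $I_d=\{\omega:d\le\omega^2<d+1\}$. Expanding $P$ about $i\omega'$ in $|a_d|\le|d+1+P|/d+d^{-1/2}$ gives a constant $C_\kappa\ge1$, depending only on $\kappa$, such that

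$$
|a_d(\lambda)|\le C_\kappa d^{-1/2}e^{|\lambda-i\omega'|}\qquad(\omega'\in I_d).\tag{4}
$$

We require $eC_\kappa d_0^{-1/2}\le d_0^{-1/3}$.

Define an infinite tree $\mathcal T(D,m)$ as follows.

- Its *trunk* is the complete $D$-ary tree with levels $0,\dots,m$.
- Each vertex of level $m$ has one child of *type* $d$ for each $d=d_0,\dots,3D-1$.
- Each vertex of type $d$ has $d$ children of type $d$.

We consider motions with value $x_k$ on level $k$ of the trunk, and value $x_k^d$ on the vertices of type $d$ at distance $k$ from the trunk. Set $x_0^d=x_m$ and $x_{-1}=x_0$.

**Lemma 3:** *Let $u\in L^2$ be real, with bounded spectrum contained in $\{\omega^2\ge3d_0\}$, and let $\varepsilon>0$. For some $D,m$ there is a solution $x$ of (2) on $\mathcal T(D,m)$ of this form, with components in $H^3(\mathbb R)$, such that*

$$
\|x_0-u\|_2^2+\|x_m\|_2^2+\int_{\mathbb R}A[x]<\varepsilon .
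$$

*Moreover $x_k^d=a_d^kc_d+s_k^d$ for $k\ge0$, where $c_d\in L^2$ is real with spectrum in $I_d$, and $\|s_k^d\|_{H^3}\le C(\vartheta/\sqrt d)^k$ for some $C$ and some $\vartheta<1$.*

The last lemma replaces the waves $a_d^kc_d$, which arrive from infinity, by small initial displacements of a finite tree.

**Lemma 4:** *There is $K$, depending only on $\kappa$, with the following property. Given $x$ from Lemma 3, there is $C$ such that for every large integer $N$ there exist:*

- *a tree containing the trunk, with degree at most $6D$ and at most $C(d_0e^K)^N$ vertices;*
- *a vector $\theta^0$ with $|\theta^0|_\infty\le C(d_0^{-1/2}e^K)^N$;*
- *a time $T>0$ and a $C^2$ curve $y$ on $[-T,\infty)$ that equals $x$ on the trunk, with $y,\dot y\to0$ as $t\to\infty$.*

*As $N\to\infty$, these satisfy*

$$
|y(-T)-\theta^0|+|\dot y(-T)|\to0,\qquad\int_{-T}^\infty|\operatorname{Res}[y]|^2\to0,\qquad\int_{-T}^\infty A[y]\le2\int_{\mathbb R} A[x]+o(1).
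$$

## Conclusions

For fixed common gains and an invariant axis, the radius $cn^{-1/2}$ obtained from the total energy cannot be improved by any power of $n$. The result is asymptotic, and the constants $\Delta$ and $n_0$ from the proof are very large. The size of the factor $n^{o(1)}$ is not determined. Designs without an invariant axis and gains that depend on the degree are not covered.

## Appendices

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The difference $w=\theta-y$ satisfies

$$
Pw_i=\sum_{j\sim i}f(w_j-w_i)+g_i-\operatorname{Res}_i[y].
$$

Here $g_i$ is the sum over $j\sim i$ of $f(s+s')-f(s)-f(s')$, with $s=y_j-y_i$ and $s'=w_j-w_i$. Each term has modulus at most $\max|f''|\,[s][s']$. By Cauchy–Schwarz, $|g|^2\le CA[y]E[w]$. Hence

$$
\tfrac{d}{dt}E[w]=-\kappa|\dot w|^2+\dot w\cdot(g-\operatorname{Res}[y])\le\tfrac1{2\kappa}\big(|g|^2+|\operatorname{Res}[y]|^2\big),
$$

and Gronwall's inequality applies. ∎

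*Lemma 2.* Let $\{\cdot\}$ denote the fractional part. Put $u_p=\varphi-2\pi\mathbf 1_{\{pt\}<\varphi(t)/2\pi}$ on $[0,t_1]$, and $u_p=0$ elsewhere. Then $[u_p-\varphi]=0$ and $|u_p|\le2\pi$. By uniform continuity of $\varphi$, we have $u_p\to0$ weakly in $L^2$ as $p\to\infty$.

The Fourier transforms therefore tend to zero pointwise and boundedly, hence in $L^2(-\Omega,\Omega)$. Fix a large $p$. Remove from $u_p$ the frequencies in $(-\Omega,\Omega)$ and a small high-frequency tail. ∎

### B. Proof of Lemma 3

Constants $C$ may depend on $\kappa,f,d_0,u$. Constants $C_D$ may also depend on $D$. Neither depends on $m$ or $k$. We take $D$ large, and then $m$ large in terms of $D$.

**Step 1: equations.** Put $\nu(s)=f(s)-s$, $\delta_k=x_k-x_{k-1}$ and $\delta^d_k=x^d_k-x^d_{k-1}$. Write $a=a_D$ and $b=b_D$. For $0\le k<m$, equation (2) is

$$
x_{k+1}-(a+b)x_k+ab\,x_{k-1}=\sigma_k,\qquad\sigma_k=\nu(\delta_k)/D-\nu(\delta_{k+1}).\tag{5}
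$$

Equivalently, $\zeta_k=x_k-bx_{k-1}$ satisfies $\zeta_{k+1}=a\zeta_k+\sigma_k$. In branch $d$ the same equations hold for $k\ge1$, with $d$ in place of $D$ and sources $\sigma_k^d$. On level $m$,

$$
(P+1)x_m-x_{m-1}-\sum_d(x_1^d-x_m)=\sigma_*,\qquad\sigma_*=\sum_d\nu(\delta_1^d)-\nu(\delta_m).\tag{6}
$$

Let $\rho=1-d_0/D$ and $B=\{\omega:|a(i\omega)|\le\rho^2\}$. We have $a=1+(1+P)/D-b$ and $ab=1/D$. On bounded sets of frequencies this gives

$$
a=1+P/D+O(D^{-2}),\qquad |a|=1-\omega^2/D+O(D^{-2}).
$$

It also gives $|a|>1$ for $\omega^2\ge3D$. So $B$ contains the spectrum of $u$ and is contained in $\bigcup_{d_0\le d<3D}I_d$.

The homogeneous solution of (5) with $\chi_{-1}=\chi_0=1$ is

$$
\chi_k=\frac{(1-b)a^{k+1}-(1-a)b^{k+1}}{a-b},\qquad\chi_k-\chi_{k-1}=\frac{(1-b)(a-1)(a^k-b^k)}{a-b}.\tag{7}
$$

We use it only where $|a|\ge0.9$. There $|b|\le2/D$, and $\chi_k=a^k(1+O(1/D))$ uniformly in $k\ge0$ and $\omega$.

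**Step 2: the linear problem.** Regard the sources as given, and use the norms

$$
|x|_{\mathcal X}=\sup\big\{\rho^{-k}\|x_k\|,\ \rho^{-0.9m}d^{k/3}\|x_k^d\|\big\},
$$

$$
|\sigma|_{\mathcal Y}=\sup\big\{\rho^{-3k}\|\sigma_k\|,\ \rho^{-2.5m}\|\sigma_*\|,\ \rho^{-2.5m}d^k\|\sigma_k^d\|\big\}.
$$

We construct a linear solution operator $\mathcal K:\mathcal Y\to\mathcal X$ of norm at most $CD$. The construction is a Lyapunov–Perron splitting in the level variable. On $B$ it solves outward from the root, as in flatness-based motion planning [13]. Let $|\sigma|_{\mathcal Y}\le1$.

In each branch set

$$
x_k^d=a_d^kc_d+b_d^k(x_m-c_d)+p_k^d,\qquad p_0^d=0,\quad p_k^d=b_dp_{k-1}^d-\sum_{j\ge k}a_d^{k-1-j}\sigma_j^d.\tag{8}
$$

This solves the branch equations for any $c_d$. By (3), the last sum has norm at most $2\rho^{2.5m}d^{1/2-k}$. Choose $\vartheta<1$ larger than $d_0^{-1/2}$ and than the suprema in (3) for $d_0\le d<3D$. Then $\|p_k^d\|\le C_D\rho^{2.5m}(\vartheta/\sqrt d)^k$.

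With $Q=P+1+\sum_d(1-b_d)$, equation (6) becomes

$$
Qx_m-x_{m-1}=\sum_d(a_d-b_d)c_d+\sigma_*+\sum_dp_1^d.\tag{9}
$$

We have $|Q(i\omega)|\ge4$ for all $\omega$. Indeed $|\operatorname{Im}Q|\ge\kappa|\omega|$, while $\operatorname{Re}Q\ge(3D-d_0)/2-16/\kappa^2$ for $|\omega|\le4/\kappa$.

*Frequencies in $B$.* Take $x_0=0$ and $\zeta_k=\sum_{j<k}a^{k-1-j}\sigma_j$. Since $|a|\le\rho^2$ and $|b|\le D^{-1/2}$, geometric summation gives $\|x_k\|\le CD\rho^{2k}$. Define $c_d$ by (9) on $B\cap I_d$, and as zero elsewhere. As $|a_d-b_d|\ge(1-\vartheta)/\sqrt d$, we get $\|c_d\|\le C_D\rho^{2m}$.

*Frequencies outside $B$.* Take $\zeta_k=-\sum_{j=k}^{m-1}a^{k-1-j}\sigma_j$ and $\tilde x_0=\zeta_0/(1-b)$. Since $|a|>\rho^2$, this gives a solution $\tilde x$ of (5) with $\|\tilde x_k\|\le CD\rho^{3k}$. Then $x_k=\tilde x_k+(\chi_k/\chi_m)z$ also satisfies (9), where

$$
z=\frac{\sigma_*+\sum_dp_1^d-Q\tilde x_m+\tilde x_{m-1}}{Q-\chi_{m-1}/\chi_m}.
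$$

The denominator has modulus at least $|Q|/2$. Thus $\|z\|\le C_D\rho^{2.5m}$ and $\|(\chi_k/\chi_m)z\|\le C_D\rho^{m/2+2k}$.

Adding the two parts and using (4), we obtain

$$
\|x_k\|\le(CD+C_D\rho^{m/2})\rho^{2k},\qquad \|x_k^d\|\le C_D\rho^{2m}d^{-k/3}.
$$

This proves the bound on $\mathcal K$ for large $m$. All the multipliers preserve real signals.

**Step 3: the linear wave.** Let $x^\circ$ have trunk components $\chi_ku$, and branch components given by (8) and (9) with zero sources. Then $\|x_k^\circ\|\le C\rho^{2k}$ and $\|x_k^{\circ d}\|\le C_D\rho^{2m}d^{-k/3}$. Since $|a-1|\le C/D$ on the spectrum of $u$, (7) gives

$$
\|\delta_k^\circ\|\le C\rho^{2k}/D,\qquad\sum_{k<m}\|\delta^\circ_{k+1}-\delta^\circ_k\|\le C/D.\tag{10}
$$

**Step 4: the nonlinear correction.** Since $f$ is odd with $f'(0)=1$, the function $\nu$ vanishes to third order at $0$. Hence, for $w,w'\in H^1$,

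$$
\|\nu(w)-\nu(w')\|\le C(\|w\|+\|w'\|)^2\|w-w'\|.
$$

On the ball $|x-x^\circ|_{\mathcal X}\le1/D$ we have $\|\delta_k\|\le C\rho^k/D$ and $\|\delta_k^d\|\le C_D\rho^{0.9m}d^{-k/3}$. On this ball, the map $x\mapsto\sigma(x)\in\mathcal Y$ is therefore bounded by $CD^{-3}+C_D\rho^{0.2m}$. Its Lipschitz constant is at most $CD^{-2}+C_D\rho^{0.2m}$.

So $x\mapsto x^\circ+\mathcal K\sigma(x)$ is a contraction of the ball. Its fixed point solves (2) and satisfies $|x-x^\circ|_{\mathcal X}\le CD^{-2}$. In particular, $\|x_0-u\|\le CD^{-2}$ and $\|x_m\|\le C\rho^m$.

At each time,

$$
\max_{k\le m}|\delta_k|\le\sum_k|\delta^\circ_{k+1}-\delta^\circ_k|+\Big(\sum_k|\delta_k-\delta_k^\circ|^2\Big)^{1/2}.
$$

By (10), the right side has $L^2$ norm at most $C/D+CD^{-3/2}$. Therefore

$$
\int A[x]\le(D+1)\big\|\max_k|\delta_k|\big\|_2^2+3D\sum_{d,k}\|\delta_k^d\|_2^2\le C/D+C_D\rho^{1.8m}.
$$

Finally, (8) gives the bound on $s_k^d$ in $H^1$. The equations express $Px_k$ and $Ps_k^d$ through neighboring components and sources, which yields the statements in $H^3$. ∎

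### C. Proof of Lemma 4

Here $C$ may depend on $x$, but not on $N$ or $k$. Define

$$
\bar\tau=\max(1,\kappa/2),\quad K_0=\log C_\kappa+1+\bar\tau+\bar\tau^2,\quad K=(K_0+1)(1+\kappa/2),
$$

$$
T=(K_0+1)N,\qquad L=\lceil e^{KN}\rceil.
$$

Then $K_0N+\kappa T/2=(K-1)N$. We require $d_0>e^{4K}$. In Steps 1–3 we fix a type $d$ and write $a=a_d$, $b=b_d$.

**Step 1: the finite tree.** Cut the branches of type $d$ after level $h=\lfloor N\log d_0/\log d\rfloor\le N$, so that $d_0^N/d\le d^h\le d_0^N$. To each vertex of level $h$ attach a *bank* of $2d+1$ combs. Comb $j\in\{0,\dots,2d\}$ is a path of $L$ vertices, attached by its first vertex, with $j$ pendant leaves at every path vertex. The bounds on degree and size follow.

Let $\Lambda$ be the principal submatrix of the graph Laplacian belonging to one bank. Let $\iota$ be the indicator vector of its $2d+1$ first vertices, so that $\Lambda\mathbf 1=\iota$.

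*Claim.* Every $\mu_0\in[3,2d]$ lies within $C/L$ of an eigenvalue of $\Lambda$ that has an eigenvector $q$ with $\iota^\top q=1$ and $|q|_\infty\le2$.

To prove the claim, let $\phi$ be an odd multiple of $\pi/(2L+1)$. On comb $j$, assign the value $\sin(l\phi)/\sin\phi$ to the $l$-th path vertex, and $(1-\mu)^{-1}$ times that value to its leaves. Assign zero to the other combs. This is an eigenvector with eigenvalue $\mu$ if

$$
\mu-j\mu/(\mu-1)=2-2\cos\phi.
$$

Since $1<\mu_0/(\mu_0-1)\le3/2$, some $j$ puts the left side in $[1,3]$ at $\mu=\mu_0$. The left side has slope at least $1$ in $\mu$, and the admissible values of $\phi$ have spacing $O(1/L)$. The claim follows.

**Step 2: a forced linear motion.** Define

$$
Y=|\iota|^2-\iota^\top(P+\Lambda)^{-1}\iota,\qquad M=P+1-\frac1a+Y=\frac{P}{1-b}+Y.
$$

For $0\le\operatorname{Re}\lambda\le1$ and $\lambda\ne0$, we have

$$
\|(P+\Lambda)^{-1}\|_{\rm op}\le1/(\kappa|\lambda|),\qquad|M|\ge\kappa|\lambda|/2.\tag{11}
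$$

The first bound follows from $\operatorname{Re}((P+\mu)/\lambda)\ge\kappa$ for $\mu\ge0$. For the second, put $q=(P+\Lambda)^{-1}\iota$ and note that $Y=P|q|^2+(q-\mathbf 1)^*\Lambda(q-\mathbf 1)$.

- If $|\lambda|\le2$, then $\operatorname{Re}(M/\lambda)\ge\operatorname{Re}\frac{\lambda+\kappa}{1-b}\ge\kappa/2$ for large $d_0$.
- If $|\lambda|\ge2$, then $1/a=db$ gives $|\operatorname{Im}M|\ge|\operatorname{Im}P|\ge\kappa|\lambda|/2$.

Let $w=Mc_d/(\lambda^2(\lambda+\kappa))$, a real signal with spectrum in $I_d$. On $I_d$, both $M$ and its derivative are bounded uniformly in $N$. The signals $w$ therefore form a relatively compact set in each $H^s$. Put $W(t)=e^{-t^2/4N}w(t)$. Then $W-w\to0$ in each $H^s$, and

$$
W(\lambda)=\sqrt{N/\pi}\int_{I_d}w(i\omega')\,e^{N(\lambda-i\omega')^2}d\omega'.
$$

Use (4), the bound $(1+|\lambda|)^6\le Ce^{|\lambda-i\omega'|}$, and $(k+1)|s|\le Ns^2/2+k+1$, which holds for $k\le N$. For $\lambda=\tau+i\omega$ with $-\kappa/2\le\tau\le1$, and for $0\le k\le h$, these give

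$$
(1+|\lambda|)^6|a^kW|\le C\Big(\frac{C_\kappa e^{1+|\tau|}}{\sqrt d}\Big)^ke^{N\tau^2}\Phi(\omega)\le Cd^{-k/2}e^{K_0N}\Phi(\omega),\tag{12}
$$

where

$$
\Phi(\omega)=\sqrt N\int_{I_d}|w(i\omega')|e^{-N(\omega-\omega')^2/2}d\omega'.
$$

The function $\Phi$ is bounded in $L^1\cap L^2$. Let $I'=\{\omega:|\omega-\sqrt d|\le2\sqrt K+1\}$. The integral of $\Phi$ over $(0,\infty)\setminus I'$ is at most $Ce^{-KN}$. For large $d_0$, every $\omega\in I'$ satisfies $\omega\ge2$ and $\omega^2+\kappa^2/4\le2d$.

Define real signals by

$$
H=\lambda^2a^hW,\quad F=(\lambda+\kappa)H,\quad z_k=\frac{\lambda^2(\lambda+\kappa)}{M}a^kW,\quad q=(P+\Lambda)^{-1}\iota z_h .
$$

The $z_k$ solve the homogeneous branch recurrence, and

$$
(P+\Lambda)q=\iota z_h,\qquad Pz_h+(z_h-z_{h-1})+(|\iota|^2z_h-\iota^\top q)=F.\tag{13}
$$

Thus $(z,q)$ solves the linearized equations with an external force $F$ on level $h$.

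For fixed $k$, we have $z_k\to a^kc_d$ in $H^3$, by (11) and $W-w\to0$. Taking $\tau=0$ in (12) gives

$$
\|z_k\|_{H^3}\le C\min\big(d^{-k/3},\,d^{-k/2}e^{K_0N}\big),\qquad\|q\|_{H^3}\le Cd^{-h/2}e^{K_0N}.\tag{14}
$$

By (11) and (12), the inversion contour can be moved to $\tau=1$. This gives $|\dot H(t)|\le Cd^{-h/2}e^{K_0N+t}$ and

$$
|z_k(-T)|+|\dot z_k(-T)|\le Cd^{-k/2}e^{-N},\qquad|q(-T)|+|\dot q(-T)|\le Cd^{-h/2}e^{-N}.\tag{15}
$$

**Step 3: a free oscillation supplies the force.** Move the contour for $H$ to $\tau=-\kappa/2$. This shows that $U(t)=e^{\kappa t/2}H(t)$ has Fourier transform $H(-\kappa/2+i\omega)$. Taking the odd part about $-T$, we get

$$
U(t)-U(-2T-t)=\int_0^\infty\beta(\omega)\sin\omega(t+T)\,d\omega,
$$

where $\beta$ is real and $(1+\omega)|\beta|\le Cd^{-h/2}e^{K_0N}\Phi$. Let

$$
\Theta_\omega(t)=e^{-\kappa t/2}\big(\omega\cos\omega(t+T)+\tfrac\kappa2\sin\omega(t+T)\big).
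$$

This function satisfies $(P+\omega^2+\kappa^2/4)\Theta_\omega=0$ and $\dot\Theta_\omega(-T)=0$. In $L^2(-T,\infty)$, both $\Theta_\omega$ and $\partial_\omega\Theta_\omega$ have norm at most $C(1+\omega)e^{\kappa T/2}$. Since $F=e^{-\kappa t/2}(\partial_t+\kappa/2)U$,

$$
F(t)=\int_0^\infty\beta(\omega)\Theta_\omega(t)\,d\omega-e^{-\kappa(t+T)}\dot H(-2T-t).\tag{16}
$$

For $\omega\in I'$, the claim provides an eigenvalue $\tilde\omega^2+\kappa^2/4$ with $|\tilde\omega-\omega|\le C/L$, and an eigenvector $q_\omega$. Choose these piecewise constant in $\omega$, and put

$$
q^{\rm f}(t)=\int_{I'}\beta(\omega)\Theta_{\tilde\omega}(t)\,q_\omega\,d\omega.
$$

Then $(P+\Lambda)q^{\rm f}=0$ and $\dot q^{\rm f}(-T)=0$. Moreover,

$$
|q^{\rm f}(t)|_\infty\le Cd^{-h/2}e^{KN}e^{-\kappa(t+T)/2},\qquad\|\iota^\top q^{\rm f}-F\|_{L^2(-T,\infty)}\le Cd^{-h/2}e^{-N}.\tag{17}
$$

For the second bound, the last term of (16) is at most $Cd^{-h/2}e^{-N}e^{-(t+T)}$. Discarding $\omega\notin I'$ and replacing $\omega$ by $\tilde\omega$ each cost at most $Cd^{-h/2}e^{K_0N+\kappa T/2-KN}=Cd^{-h/2}e^{-N}$.

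**Step 4: assembly.** Let $y=x$ on the trunk, $y_k^d=z_k+s_k^d$ for $1\le k\le h$, and $y=q+q^{\rm f}$ on each bank. Let $\theta^0=q^{\rm f}(-T)$ on the banks and $\theta^0=0$ elsewhere. The bound on $\theta^0$ follows from (17). Every summand of $y$ is in $H^3$ or decays exponentially, so $y,\dot y\to0$.

There are at most $Cd^k$ vertices of type $d$ on level $k$, and $\sum_kd^k\|s_k^d\|_{H^3}^2<\infty$. The assertion at time $-T$ follows from (15) and dominated convergence, since $T\to\infty$.

The residual vanishes on trunk levels below $m$. On level $m$ and on branch levels $k<h$, subtract the equation satisfied by $x$. The only linear terms left are multiples of $z_0-c_d$ and $z_1-a_dc_d$, at a fixed number of vertices, and these tend to zero. The nonlinear terms on branch level $k$ have $L^2$ norm at most $Cd^{-k}$, by (14), and tend to zero for fixed $k$. Since $\sum_kd^kd^{-2k}<\infty$, the total squared residual on these levels tends to zero.

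On level $h$ and in the banks, (13) shows that the linear residual consists of $F-\iota^\top q^{\rm f}$ and terms in $s^d_h$, $Ps_h^d$ and $s^d_{h-1}$. Their total squared norm is at most $C(e^{-2N}+\vartheta^{2h})$. All edge differences there are bounded by $Cd^{-h/2}e^{KN}$ in $L^2\cap L^\infty$. The nonlinear terms therefore contribute at most

$$
Cd^hL\,(d^{-h/2}e^{KN})^6\le C(e^{7K}/d_0^2)^N\to0.
$$

Finally, the degree is bounded, so

$$
\int A[y]\le2\int A[x]+C\sum_d\Big(\sum_{k\le h}\|z_k-a_d^kc_d\|_2^2+d^{-h}e^{2KN}\Big).
$$

The last term tends to zero by (14) and dominated convergence. ∎

### D. Proof of Theorem 1

*Lower bound, following [1].* The function

$$
V=\frac\alpha2\sum_i\langle\mathbb Iv_i,v_i\rangle+K_p\sum_{\text{edges }ij}\Psi(\gamma_j^{-1}\gamma_i)
$$

satisfies $\dot V=-\sum_i\langle Rv_i,v_i\rangle$. On a tree, $V\le Cnr^2$ on $\mathcal B(r)$ for $r\le1$. If $r=cn^{-1/2}$ with $c$ small, all edge errors stay in a compact neighborhood of $e$ that contains no other critical point of $\Psi$.

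By LaSalle's principle, the edge errors and velocities approach the set of equilibria. Removing leaves one at a time shows that every edge error of an equilibrium is critical. Hence consensus is reached.

*Upper bound.* Choose $d_0$ so large that

$$
\frac{\frac12\log d_0-K}{\log d_0+K}>\frac12-\eta.\tag{18}
$$

Let $\varepsilon>0$ be small in terms of $\kappa$ and $f$. Let $\varphi(t)=\varphi_0(t/t_1)$, where $\varphi_0$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $2\pi$ on $[1,\infty)$. For large $t_1$ we have $\|P\varphi\|_2^2\le C/t_1<\varepsilon$. Apply Lemma 2 with $\Omega^2=3d_0$, and then Lemmas 3 and 4.

Attach a new leaf $*$ to the root, with $y_*=\varphi$. Attach a padding path of any length to a vertex of level $m$, with $y=0$ on it. Extend $\theta^0$ by zero. The new residual terms are bounded by $C(|P\varphi|+[x_0-\varphi]+|x_m|)$, and the strain increases by at most $[x_0-\varphi]^2+x_m^2$.

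Let $\theta$ solve (2), starting from rest at $\theta^0$ at time $-T$. For large $N$, Lemma 1 gives

$$
E[\theta-y]\le C(\kappa,f)\,\varepsilon<\psi(\pi)\qquad(t\ge-T).
$$

So every edge difference of $\theta-y$ stays in $(-\pi,\pi)$. On the other hand, $y_*-y_{\rm root}\to2\pi$.

Suppose that the solution starting from rest at $s\theta^0$ reaches consensus for every $s\in[0,1]$. Along it, $\theta_*-\theta_{\rm root}\to2\pi k(s)$ for some integer $k(s)$. We have $k(0)=0$, and $k(1)=1$ by the preceding paragraph.

However, $k$ is locally constant. Indeed, at some finite time $E[\theta]<\psi(\pi)$, and this also holds for nearby $s$. Since $E[\theta]$ is nonincreasing, no edge difference can cross an odd multiple of $\pi$ afterwards. This contradiction shows that some $s\theta^0$ does not lead to consensus.

Given a large $n$, choose the largest $N$ for which the size bound of Lemma 4 is at most $n-1$, and pad the tree to exactly $n$ vertices. Then $n\le C(d_0e^K)^N$, and (18) gives $|\theta^0|_\infty=o(n^{-1/2+\eta})$. The degree is bounded independently of $n$. The state $\gamma_i=\exp(s\theta_i^0\xi)$, $v_i=0$ has the required properties. ∎

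### E. Proof of Theorem 2

Repeat the construction of Appendix D with $t_1=\ell^{3/2}$, where $\ell$ is a large integer with $\ell^{-1/2}<\varepsilon$. In place of the leaf, add a path $o_1,\dots,o_\ell$. Join $o_1$ to the root and $o_\ell$ to a vertex of level $m$. This creates exactly one cycle. Set

$$
y_{o_j}=\frac{\ell-j}{\ell-1}\,\varphi.
$$

The coupling forces cancel at the interior vertices of the path. Hence, for large $N$,

$$
\int_{-T}^{t_1}\big(|\operatorname{Res}[y]|^2+A[y]\big)\le C(\varepsilon+\ell/t_1+t_1/\ell^2)\le C\varepsilon,
$$

with constants depending only on $\kappa$ and $f$. Lemma 1 gives $E[\theta-y]\le C\varepsilon$ on $[-T,t_1]$.

For a vector of small energy, define its winding number by summing its edge differences around the cycle, each reduced to $(-\pi,\pi)$, and dividing by $2\pi$. This integer is constant while the energy stays small. For $\theta-y$ it equals zero up to time $t_1$.

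For $t\ge t_1$, let $\bar y$ be zero on $o_1,\dots,o_\ell$ and equal to $y$ elsewhere. At time $t_1$, replacing $y$ by $\bar y$ changes $\ell-1$ edge differences by $2\pi/(\ell-1)$ each, in the same direction around the cycle. It leaves the others unchanged modulo $2\pi$. So $\theta-\bar y$ has energy at most $C\varepsilon$ and winding number $\pm1$.

On $[t_1,\infty)$ we have $[x_0]=[x_0-\varphi]$. The squared residual and the strain of $\bar y$ therefore again have integral at most $C\varepsilon$. By Lemma 1, the energy of $\theta-\bar y$ stays at most $C\varepsilon$, and its winding number is preserved. Since $\bar y,\dot{\bar y}\to0$, at some time $t_2$ the solution $\theta$ itself has energy at most $C\varepsilon$ and winding number $\pm1$.

Now return to (1), where $V$ restricts to a fixed multiple of $E$. On a sufficiently low sublevel set $\{V<V_0\}$, with $V_0$ independent of the graph, join consecutive agents of the cycle by the arcs $\gamma_i\exp(s\log(\gamma_i^{-1}\gamma_j))$, $0\le s\le1$. The free homotopy class of the resulting loop is locally constant, and it is trivial near consensus. The sublevel set is open and forward invariant.

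For small $\varepsilon$, our solution lies in this set at time $t_2$. Its loop winds once around $\exp(\mathbb R\xi)$, so it is not contractible. By continuous dependence, the same holds for all nearby initial states in $G^n\times\mathfrak g^n$, and none of them leads to consensus. The count of vertices and the bound on the initial state are as in Appendix D, with $n-\ell$ in place of $n-1$. ∎
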